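# Exact Stepsize Thresholds for Reflected Splitting with Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual method of Dung and Vũ reflects in the primal space but takes its step in the mirror space. For exact gradients, we determine the stepsize threshold below which it converges for every norm and every 1-strongly convex Bregman function. The threshold is $1/\big(\mu+\nu+\sqrt{(\mu-\nu)^2+4\|K\|^2}\big)$, where $\mu,\nu$ are the smoothness constants and $K$ is the coupling operator. The same scheme also converges for an arbitrary monotone $L$-Lipschitz operator, and then the threshold is exactly $1/(6L)$. For this class we find the threshold for every positive extrapolation parameter. Above the thresholds, we construct smooth Bregman functions for which the iterates cycle.

## 1 Introduction

Reflected methods solve monotone inclusions with one forward evaluation per iteration, made at the point $2x_k-x_{k-1}$. They go back to Malitsky [8] and were developed in [1, 2, 5, 9]. Dung and Vũ [4] combined the reflection with Bregman proximity operators and variance reduction in order to treat the following problem.

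**Problem 1.1.** Let $\mathcal X,\mathcal Y$ be finite-dimensional normed spaces, let $\mu,\nu\ge0$ and $\kappa>0$, and let $f\in\Gamma_0(\mathcal X)$, $g\in\Gamma_0(\mathcal Y)$. Let $h\colon\mathcal X\to\mathbb R$ and $\ell\colon\mathcal Y^*\to\mathbb R$ be convex, with $\mu$- and $\nu$-Lipschitz gradients. Let $K\colon\mathcal X\to\mathcal Y$ be linear with $\|K\|\le\kappa$. Find a saddle point of
$$G(x^1,x^2)=h(x^1)+f(x^1)+\langle Kx^1,x^2\rangle-g^*(x^2)-\ell(x^2).$$
This is the primal-dual form of minimizing $h+(\ell^*\,\square\, g)\circ K+f$.

Put $E=\mathcal X\times\mathcal Y^*$, $r=f\oplus g^*$, $H=h\oplus\ell$, $Sx=(K^*x^2,-Kx^1)$ and $F=\nabla H+S$. Problem 1.1 then becomes a case of the next one, which also covers smooth convex-concave couplings that are not bilinear.

**Problem 1.2.** Let $E$ be a finite-dimensional normed space, let $r\in\Gamma_0(E)$, and let $F\colon E\to E^*$ be monotone and $L$-Lipschitz, with $L>0$. Find $x\in E$ such that $0\in\partial r(x)+F(x)$.

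With the Euclidean distance, the reflected method solves Problem 1.2 for stepsizes $\gamma<(\sqrt2-1)/L$ [1, 8]. The proofs use the polarization identity on two consecutive steps.

With a Bregman distance that identity is lost. One can reflect the values of $F$ instead of its argument [10], and then stepsizes up to $1/(2L)$ work in every geometry [7, 13]. The analysis in [4] keeps the reflected argument, but it needs $F$ to be a gradient plus a skew linear map.

We ask what it costs to reflect in one space and step in another: *which stepsizes work for all Bregman functions at once?* We obtain (i) the exact threshold for Problem 1.1; (ii) convergence for Problem 1.2, with the exact threshold $1/(6L)$; (iii) the exact dependence of the latter threshold on the extrapolation parameter. We know of no earlier convergence result for this scheme on Problem 1.2 with a general Bregman function, at any stepsize.

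Section 2 contains an interpolation lemma and the assumptions. In Section 3 we prove a descent lemma and a lemma that produces cycles, and we deduce the two thresholds from them.

**Notations.** $\Gamma_0(E)$ is the set of proper lower semicontinuous convex functions on $E$. Norms and dual norms are written $\|\cdot\|$, and Euclidean norms $|\cdot|$. Unless stated otherwise, a product of normed spaces carries the $\ell_2$-sum of the norms. We regard $\mathbb C$ as a Euclidean plane, with $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$. The components of $X\in E^M$ are $X[1],\dots,X[M]$. For $v\in\mathbb R^M$ and $e\in E$ we put $v\otimes e=(v[1]e,\dots,v[M]e)$, so that $\|v\otimes e\|=|v|\,\|e\|$.

## 2 Preliminaries

### 2.1 Bregman distance

**Definition 2.1.** A *kernel* on $E$ is a Legendre function $\phi\in\Gamma_0(E)$ that is 1-strongly convex for the norm of $E$. For $y\in\operatorname{int}\operatorname{dom}\phi$, its Bregman distance is
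$$D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\ \ge\ \tfrac12\|x-y\|^2 .$$
A quadratic form $Q$ on $E$ is *dominating* if $Q\ge\|\cdot\|^2$.

We use the three-point identity
$$\langle\nabla\phi(x)-\nabla\phi(x'),x'-u\rangle=D(u,x)-D(u,x')-D(x',x).\tag{2.1}$$
We also use that, in any norm, a convex function $h\colon E\to\mathbb R$ with $\mu$-Lipschitz gradient satisfies [11, Theorem 2.1.5]
$$\|\nabla h(x)-\nabla h(u)\|^2\le\mu\langle\nabla h(x)-\nabla h(u),x-u\rangle.\tag{2.2}$$

**Lemma 2.2.**

1. If $\|d\|=1$ and $\varepsilon>0$, there is a dominating form $Q$ with $Q(d)=1+\varepsilon$.
2. Let $(x_k,p_k)$ be a finite family in $E\times E^*$, and let $Q_k$ be dominating forms such that
$$\langle p_l-p_k,x_l\rangle>\tfrac12Q_k(x_l-x_k)\qquad(k\ne l).\tag{2.3}$$
Then there is a kernel $\phi\in C^\infty(E)$ with $\nabla\phi(x_k)=p_k$ for all $k$.

*Proof.* 1. Take $d^*\in E^*$ with $\|d^*\|=\langle d^*,d\rangle=1$, and a Euclidean norm $|\cdot|\ge\|\cdot\|$. The form
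$$Q(x)=(1+\varepsilon)\langle d^*,x\rangle^2+(1+\varepsilon^{-1})\,|x-\langle d^*,x\rangle d|^2$$
is dominating by the triangle and Young inequalities.

2. The functions $\phi_k(x)=\langle p_k,x\rangle+\frac12Q_k(x-x_k)$ are 1-strongly convex, and so is their maximum. By (2.3), this maximum equals $\phi_l$ near $x_l$. Convolve it with an even smooth probability density of sufficiently small support. This preserves 1-strong convexity, and near $x_l$ it only adds a constant to the quadratic $\phi_l$. A real-valued smooth strongly convex function is Legendre. ∎

### 2.2 Assumptions

**Assumption 2.3.** The solution set $\mathcal S$ is nonempty.

**Assumption 2.4.** $\phi$ is a kernel on $E$ and $\operatorname{dom}r\subset\operatorname{int}\operatorname{dom}\phi$. In Problem 1.1, $\phi=\phi_1\oplus\phi_2$ for kernels $\phi_1$ on $\mathcal X$ and $\phi_2$ on $\mathcal Y^*$.

Both assumptions are made in [4]. They are in force throughout, and all our counterexamples satisfy them.

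## 3 Main results

**Algorithm 3.1.** Let $\gamma>0$, $\theta>0$ and $x_{-1}=x_0\in\operatorname{dom}r$. For $k=0,1,\dots$ set
$$\begin{cases}y_k=x_k+\theta(x_k-x_{k-1}),\\ x_{k+1}=(\nabla\phi+\gamma\partial r)^{-1}\big(\nabla\phi(x_k)-\gamma F(y_k)\big).\end{cases}$$
With $\vartheta=\max\{\theta-1,0\}$, define the averages
$$\hat x_n=\frac{x_1+\dots+x_n+\vartheta x_n}{n+\vartheta}.$$

**Remark 3.2.** Strong convexity makes $x_{k+1}$ well defined and unique. For Problem 1.1 and $\theta=1$, this is [4, Algorithm 3.1] with exact gradients. The stochastic algorithm reduces to it, for every epoch length, when sampling is uniform and all summands of $h$, and of $\ell$, coincide.

Let
$$\Lambda=\tfrac12\Big(\mu+\nu+\sqrt{(\mu-\nu)^2+4\kappa^2}\Big)$$
be the largest eigenvalue of $\begin{pmatrix}\mu&\kappa\\ \kappa&\nu\end{pmatrix}$. We consider two settings.

* **(A)** Problem 1.1, with $\theta=1$ and $\gamma\le\dfrac1{2\Lambda}$.
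* **(B)** Problem 1.2, with $\theta\ge1$ and $\gamma\le\dfrac{2\theta-1}{2\theta(2\theta+1)L}$.

Write $d_k=x_k-x_{k-1}$, with the conventions $d_{-1}=0$ and $y_{-1}=x_0$. For $u\in\operatorname{dom}r$, put
$$\rho_u(x)=r(x)-r(u)+\langle F(u),x-u\rangle .$$
This function is convex, and it is nonnegative when $u\in\mathcal S$.

**Lemma 3.3.** Suppose that (A) or (B) holds. There is $\delta\ge0$, positive if the bound on $\gamma$ is strict, with the following property. For each $u\in\operatorname{dom}r$ there are numbers $R_k\ge-\frac12D(u,x_k)$, with $R_0=0$, such that
$$V_k=D(u,x_k)+\gamma\vartheta\rho_u(x_k)+R_k$$
satisfies
$$V_{k+1}+\gamma\rho_u(x_{k+1})+\delta\|d_{k+1}\|^2\le V_k.\tag{3.1}$$
Moreover, $R_k\to0$ if $(x_k)$ is bounded and $d_k\to0$. Under (A), one may add $2\gamma\delta a_k$ to the left side of (3.1), where $a_k=\langle\nabla H(y_k)-\nabla H(u),y_k-u\rangle\ge0$.

*Proof.* Put $B_k=F(y_k)-F(u)$. The iteration reads
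$$\nabla\phi(x_k)-\nabla\phi(x_{k+1})-\gamma F(y_k)\in\gamma\partial r(x_{k+1}).\tag{3.2}$$
The subgradient inequality at the points $u$ and $x_k$, together with (2.1), gives
$$\gamma\rho_u(x_{k+1})+\gamma\langle B_k,x_{k+1}-u\rangle\le D(u,x_k)-D(u,x_{k+1})-\tfrac12\|d_{k+1}\|^2,\tag{3.3}$$
$$\gamma\rho_u(x_{k+1})-\gamma\rho_u(x_k)+\gamma\langle B_k,d_{k+1}\rangle\le-\|d_{k+1}\|^2.\tag{3.4}$$

(A). Let $t=\sqrt{2\gamma\Lambda}\le1$. Split $\Lambda\|w\|^2=\|w\|_H^2+\|w\|_S^2$, where
$$\|w\|_H^2=\mu\|w^1\|^2+\nu\|w^2\|^2,\qquad \|w\|_S^2=(\Lambda-\mu)\|w^1\|^2+(\Lambda-\nu)\|w^2\|^2 .$$
Since $(\Lambda-\mu)(\Lambda-\nu)=\kappa^2$, we have
$$|\langle Sw,w'\rangle|\le\tfrac12\big(\|w\|_S^2+\|w'\|_S^2\big).\tag{3.5}$$
Note that $y_k-x_{k+1}=d_k-d_{k+1}$. Applying (2.2) and Young's inequality in each of the two blocks, we get
$$-\langle\nabla H(y_k)-\nabla H(u),x_{k+1}-u\rangle\le-(1-t)a_k+\tfrac1{2t}\big(\|d_k\|_H^2+\|d_{k+1}\|_H^2\big).$$
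Let $s_k=\langle Sd_k,x_k-u\rangle$. As $S$ is skew,
$$-\langle S(y_k-u),x_{k+1}-u\rangle=\langle S(d_{k+1}-d_k),x_{k+1}-u\rangle=s_{k+1}-s_k-\langle Sd_k,d_{k+1}\rangle .$$
Add the last two displays, and use (3.5), $t\le1$ and $\gamma\Lambda/(2t)=t/4$. This yields
$$-\gamma\langle B_k,x_{k+1}-u\rangle\le-\gamma(1-t)a_k+\gamma(s_{k+1}-s_k)+\tfrac t4\big(\|d_k\|^2+\|d_{k+1}\|^2\big).$$
Inserting this into (3.3) gives (3.1), including the extra term, for
$$R_k=\tfrac t4\|d_k\|^2-\gamma s_k,\qquad \delta=\tfrac12(1-t).$$
By (3.5), $\gamma|s_k|\le\frac{t^2}4(\|d_k\|^2+\|x_k-u\|^2)$. Hence $R_k\ge-\frac12D(u,x_k)$.

(B). Let $t=\gamma\theta L$, so that $t<\frac12$. We have
$$x_{k+1}+(\theta-1)d_{k+1}=y_k+\theta(d_{k+1}-d_k),$$
and $\langle B_k,y_k-u\rangle\ge0$ by monotonicity. Put $U_k=D(u,x_k)+\gamma\vartheta\rho_u(x_k)+\gamma\theta\langle B_{k-1},d_k\rangle$. Adding $\theta-1$ times (3.4) to (3.3), we obtain
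$$U_{k+1}+\gamma\rho_u(x_{k+1})+(\theta-\tfrac12)\|d_{k+1}\|^2\le U_k+\gamma\theta\langle B_k-B_{k-1},d_k\rangle .$$
Since $y_k-y_{k-1}=(1+\theta)d_k-\theta d_{k-1}$, the last term is at most
$$t\big(1+\tfrac{3\theta}2\big)\|d_k\|^2+\tfrac{t\theta}2\|d_{k-1}\|^2 .$$
Thus (3.1) holds with $\delta=\theta-\frac12-t(1+2\theta)$ and
$$R_k=\gamma\theta\langle B_{k-1},d_k\rangle+t(1+2\theta)\|d_k\|^2+\tfrac{t\theta}2\|d_{k-1}\|^2 .$$
Finally, $\|y_{k-1}-u\|\le\|x_k-u\|+\|d_k\|+\theta\|d_{k-1}\|$. Therefore
$$\gamma\theta|\langle B_{k-1},d_k\rangle|\le\tfrac t2\|x_k-u\|^2+\tfrac{t(3+\theta)}2\|d_k\|^2+\tfrac{t\theta}2\|d_{k-1}\|^2 .$$
As $(3+\theta)/2\le1+2\theta$, it follows that $R_k\ge-\frac12D(u,x_k)$.

In both cases, the remaining claims on $R_k$ and $\delta$ follow from their formulas. ∎

**Corollary 3.4.** Suppose that (A) or (B) holds.

1. The sequence $(x_k)$ is bounded, every cluster point of $(\hat x_n)$ lies in $\mathcal S$, and
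$$\rho_u(\hat x_n)\le\frac{D(u,x_0)+\gamma\vartheta\rho_u(x_0)}{\gamma(n+\vartheta)}\qquad(u\in\operatorname{dom}r,\ n\ge1).\tag{3.6}$$
2. If the bound on $\gamma$ is strict, then $(x_k)$ converges to a point of $\mathcal S$.

*Proof.* 1. For $u\in\mathcal S$ we have $\frac14\|x_k-u\|^2\le V_k\le V_0$, so $(x_k)$ is bounded. For general $u$, sum (3.1) and use $V_n\ge\gamma\vartheta\rho_u(x_n)$ and the convexity of $\rho_u$. This gives (3.6).

A cluster point $\hat x$ of the averages therefore satisfies $\rho_u(\hat x)\le0$ for all $u\in\operatorname{dom}r$. In particular $\hat x\in\operatorname{dom}r$. Take $u=\hat x+s(w-\hat x)$ with $w\in\operatorname{dom}r$, use the convexity of $r$, divide by $s$ and let $s\downarrow0$. We obtain $-F(\hat x)\in\partial r(\hat x)$.

2. Let $u\in\mathcal S$. By (3.1), $V_k$ converges, $d_k\to0$ and $\rho_u(x_k)\to0$. Hence $D(u,x_k)$ converges and $r(x_k)$ is bounded. Any cluster point $\bar x$ of $(x_k)$ thus lies in $\operatorname{dom}r$, so $\nabla\phi$ is continuous at $\bar x$. Passing to the limit in (3.2) gives $\bar x\in\mathcal S$. Then $D(\bar x,x_k)$ converges, and it tends to $0$ along a subsequence. Therefore $x_k\to\bar x$. ∎

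We turn to the converse. Starting from a short periodic pattern, we move it slowly through many copies of the space, so that the mean of the operator along the path becomes small. We then add a large circle, traversed slowly, which supplies the convexity needed to interpolate a kernel.

Fix $\gamma,\theta>0$, a finite-dimensional normed space $E_0$, and a number of blocks $q\in\{1,2\}$. Superscripts $s\in\{1,\dots,q\}$ denote blocks. Let $F_0\colon E_0^q\to(E_0^*)^q$ be Lipschitz and positively homogeneous, with convex range. Let $(e_k)_{k\in\mathbb Z}$ be a 4-periodic sequence in $E_0^q$, and define $(p_k)_{k\in\mathbb Z}$ by
$$p_0=0,\qquad p_{k+1}=p_k-\gamma F_0\big(e_k+\theta(e_k-e_{k-1})\big).$$

For $M\ge3$ put $N=4M^2$. Let $(\mathbf e_m)$ be the standard basis of $\mathbb R^M$, indexed modulo $M$. For $k=4Mm+l$ with $0\le l<4M$, set
$$v_k=\cos\tfrac{\pi l}{8M}\,\mathbf e_m+\sin\tfrac{\pi l}{8M}\,\mathbf e_{m+1}.$$
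The $v_k$ are nonnegative unit vectors of period $N$, and $|v_{k+1}-v_k|\le1/M$. Each coordinate is nonzero for at most a fraction $2/M$ of a period. Let $F_M$ be the operator on $(E_0^M)^q$ that acts as $F_0$ on each of the $M$ copies of $E_0^q$. Put
$$X_k^s=v_k\otimes e_k^s,\qquad Y_k=X_k+\theta(X_k-X_{k-1}),\qquad b=\frac1N\sum_{k=1}^NF_M(Y_k).$$

**Lemma 3.5.** Let $\sigma>0$. Suppose that there are $c>0$ and a 4-periodic sequence of dominating forms $Q_k$ on $E_0$ such that
$$A^s(k,j):=\langle p^s_{k+j}-p^s_k,e^s_{k+j}\rangle-\tfrac12Q_k(e^s_{k+j}-e^s_k)$$
satisfies
$$A^s(k,j)+\tfrac c2\,j(j+1-2\theta)>0\qquad\text{for all }s,\ k\in\mathbb Z,\ j\in\mathbb Z\setminus\{0\}.\tag{3.7}$$
Then, for all large $M$, there are $z_0,\lambda>0$ and $C^\infty$ kernels $\phi_s$ on $Z=E_0^M\times\mathbb C\times\mathbb R$ with the following property. On $E=Z^q$, with points $x^s=(X^s,z^s,\tau^s)$, define
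$$r(x)=\lambda\sum_s|\tau^s+1|,\qquad F^s(x)=\big(F_M^s(X)-b^s,\ -\mathrm i\sigma z^{q+1-s},\ 0\big).\tag{3.8}$$
Then $\partial r+F$ has a zero, and Algorithm 3.1, with $\phi=\bigoplus_s\phi_s$ and $x_0^s=(X_0^s,z_0,1)$, generates
$$x_k^s=\big(X_k^s,\ z_0\exp(2\pi\mathrm ik/N),\ -1\big)\qquad(k\ge1).$$

*Proof.* The range of $F_M$ is convex, so $F_M(X)=b$ for some $X$. Together with $z^s=0$ and $\tau^s=-1$, this gives a zero of $\partial r+F$.

We now fix a block $s$ and drop it from the notation. All constants below are independent of $M$ and $k$.

*Step 1: the copies.* We have
$$Y_k=v_k\otimes\big(e_k+\theta(e_k-e_{k-1})\big)+\theta(v_k-v_{k-1})\otimes e_{k-1}.$$
Homogeneity and Lipschitz continuity give
$$\gamma F_M(Y_k)=v_k\otimes(p_k-p_{k+1})+O(1/M).$$
The mean over a period of each of the $M$ components of $v_k\otimes(p_k-p_{k+1})$ is $O(1/M)$. Hence $\|b\|=O(M^{-1/2})$.

Define $P_0=0$ and $P_{k+1}=P_k-\gamma(F_M(Y_k)-b)$. By the choice of $b$, this sequence has period $N$, and
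$$P_{k+1}-P_k=v_k\otimes(p_{k+1}-p_k)+O(M^{-1/2}).$$
Put
$$A_M(k,j)=\langle P_{k+j}-P_k,X_{k+j}\rangle-\tfrac12\sum_{m}Q_k\big(X_{k+j}[m]-X_k[m]\big).$$
The points $X_k$ and the increments of $P_k$ are uniformly bounded. Also $|v_k|=1$ and $|v_{k+j}-v_k|\le|j|/M$. Consequently, for some constant $C_1$,
$$|A_M(k,j)|\le C_1|j|\ \text{ for all } j,\qquad \lim_{M\to\infty}\sup_k|A_M(k,j)-A(k,j)|=0\ \text{ for each fixed }j.\tag{3.9}$$

*Step 2: the circle.* Let $\alpha=2\pi/N$ and
$$\Omega=(1+\theta)\exp(-\mathrm i\alpha/2)-\theta\exp(-3\mathrm i\alpha/2)=1+\mathrm i(\theta-\tfrac12)\alpha+O(\alpha^2).$$
Define
$$z_0^2=\frac{2c\sin(\alpha/2)}{\gamma\sigma\alpha^2},\qquad z_k=z_0\exp(\mathrm ik\alpha),\qquad \pi_k=\frac{\gamma\sigma\Omega}{2\sin(\alpha/2)}\,z_k .$$
From $\exp(\mathrm i\alpha)-1=2\mathrm i\sin(\alpha/2)\exp(\mathrm i\alpha/2)$ we get
$$\pi_{k+1}=\pi_k+\mathrm i\gamma\sigma\big(z_k+\theta(z_k-z_{k-1})\big).\tag{3.10}$$
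The quantity $C_M(j)=\langle\pi_{k+j}-\pi_k,z_{k+j}\rangle-\frac12|z_{k+j}-z_k|^2$ does not depend on $k$, and equals
$$C_M(j)=\big(c\operatorname{Re}\Omega-z_0^2\alpha^2\big)\frac{1-\cos j\alpha}{\alpha^2}-c\,\frac{\operatorname{Im}\Omega}{\alpha}\,\frac{\sin j\alpha}{\alpha}.$$
Here $z_0^2\alpha^2\to0$, and $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$. It follows that
$$\lim_{M\to\infty}C_M(j)=\tfrac c2j(j+1-2\theta),\qquad C_M(j)\ge\tfrac c6j^2-c(\theta+1)|j|,\tag{3.11}$$
where the inequality holds for large $M$ and all $|j|\le N/2$.

*Step 3: the interpolation inequalities.* By the bounds in (3.9) and (3.11), there is $J$ independent of $M$ such that $A_M(k,j)+C_M(j)>0$ for $J<|j|\le N/2$ and $M$ large. For $0<|j|\le J$ the same holds for large $M$, by the limits in (3.9) and (3.11), by (3.7), and because $A(k,j)$ is 4-periodic in $k$.

Hence the $N$ pairs
$$\big((X_k,z_k,-1),\ (P_k,\pi_k,0)\big),\qquad k\in\mathbb Z/N\mathbb Z,$$
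satisfy (2.3) with the dominating forms $\sum_mQ_k(X[m])+|z|^2+\tau^2$.

*Step 4: the starting point.* Add one more pair, with any dominating form:
$$\big((X_0,z_0,1),\ (p',\gamma\lambda)\big),\qquad p'=(P_1,\pi_1)+\gamma\big(F_M(X_0)-b,\,-\mathrm i\sigma z_0\big).$$
Each new inequality in (2.3) says that $\gamma\lambda$ exceeds a number independent of $\lambda$. So all of them hold, in every block, for large $\lambda$. Lemma 2.2 now provides the kernels $\phi_s$.

With $x_k$ as in the statement, we have $y_0=x_0$ and, in each block,
$$\nabla\phi(x_0)-\gamma F(x_0)=(P_1,\pi_1,\gamma\lambda)\in\nabla\phi(x_1)+\gamma\partial r(x_1).$$
The operator $F$ does not depend on $\tau$. For $k\ge1$, the definition of $P_k$ and (3.10) therefore give $\nabla\phi(x_k)-\gamma F(y_k)=\nabla\phi(x_{k+1})$, while $0\in\partial r(x_{k+1})$. Thus $(x_k)$ is the sequence generated by the algorithm. ∎

The first theorem settles the question for the problem of [4].

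**Theorem 3.6.** Consider Algorithm 3.1 for Problem 1.1.

1. If $\theta=1$ and $\gamma\le1/(2\Lambda)$, then (3.6) holds and $\operatorname{dist}(\hat x_n,\mathcal S)\to0$.
2. If $\theta=1$ and $\gamma<1/(2\Lambda)$, then $(x_k)$ converges to a saddle point, and for every $u\in\mathcal S$,
$$\Delta_u(\hat x_n):=G(\hat x_n^1,u^2)-G(u^1,\hat x_n^2)=O(1/n).$$
3. Let $\mu,\nu\ge0$ and $\kappa>0$ be given. Suppose that $\theta=1$ and $\gamma>1/(2\Lambda)$, or that $0<\theta<1$ and $\gamma>0$. Then there are an instance, $C^\infty$ kernels and a starting point for which $(x_k)_{k\ge1}$ is periodic and nonconstant. If $\mu+\nu>0$, then in addition $\Delta_u(\hat x_n)$ has a positive limit for every $u\in\mathcal S$.

*Proof.* 1 and 2. By Corollary 3.4, only the rate of the gap remains to be proved. Let
$$D_H(x)=H(x)-H(u)-\langle\nabla H(u),x-u\rangle .$$
Then $\Delta_u=\rho_u+D_H$ and $0\le D_H(y_k)\le a_k$. By Lemma 3.3, $\sum\rho_u(x_k)$ and $\sum a_k$ are finite. Since $x_k=\frac12(y_k+x_{k-1})$, convexity gives
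$$D_H(x_k)\le\tfrac12a_k+\tfrac12D_H(x_{k-1}).$$
Hence $\sum\Delta_u(x_k)<\infty$, and the rate follows from the convexity of $\Delta_u$.

3. Let $E_0=\mathbb R^2\times\mathbb C$, with the norm $\|(\xi,\eta,\zeta)\|=\max\{|(\xi,\eta)|,|\zeta|\}$. For $\beta\in(0,\pi/2)$, let $C$ be the cone $\{|\xi|\le\eta\tan\beta\}\subset\mathbb R^2$, and put
$$H_0(\xi,\eta,\zeta)=\tfrac12\operatorname{dist}^2\big((\xi,\eta),C\big),\qquad K_0(\xi,\eta,\zeta)=(0,0,\mathrm i\kappa\zeta).$$
Then $\nabla H_0=(\Pi(\xi,\eta),0)$, where $\Pi$ is the Euclidean projection onto the polar cone $C^\circ$. As maps from $E_0$ to $E_0^*$, $\nabla H_0$ is 1-Lipschitz, and $K_0$ is skew with norm $\kappa$. Take $q=2$ and
$$F_0(x^1,x^2)=\big(\mu\nabla H_0(x^1)-K_0x^2,\ \nu\nabla H_0(x^2)-K_0x^1\big).$$
This map is Lipschitz and positively homogeneous. Its range $(\mu C^\circ\times\mathbb C)\times(\nu C^\circ\times\mathbb C)$ is convex.

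Let $(\omega_1,\omega_2)$ be a positive eigenvector of $\begin{pmatrix}\mu&\kappa\\ \kappa&\nu\end{pmatrix}$ for the eigenvalue $\Lambda$, and set
$$w_k=\Big(\tfrac12(-1)^k,\ \tfrac12\cot\beta,\ \mathrm i^k/\sqrt2\Big),\qquad e_k^s=\omega_sw_k .$$
Then $\|w_{k+1}-w_k\|=1$. Given $\varepsilon>0$, Lemma 2.2 provides 4-periodic dominating forms with $Q_k(w_{k+1}-w_k)=1+\varepsilon$. By periodicity, $|A^s(k,j)|\le C_2|j|$ for some constant $C_2$.

If $0<\theta<1$, then $j(j+1-2\theta)\ge2\min\{\theta,1-\theta\}|j|$ for all integers $j$. So (3.7) holds for large $c$.

Now let $\theta=1$. The $(\xi,\eta)$-part of $w_k$ lies on the boundary ray of $C$ with unit direction $t_k=((-1)^k\sin\beta,\cos\beta)$ and outer unit normal $n_k=((-1)^k\cos\beta,-\sin\beta)$. The reflection adds $((-1)^k,0)=\sin\beta\,t_k+\cos\beta\,n_k$ to it. Therefore $\nabla H_0(2w_k-w_{k-1})=(\cos\beta\,n_k,0)$, and
$$-\langle\nabla H_0(2w_k-w_{k-1}),w_{k+1}\rangle=\cos^2\beta,\qquad\langle K_0(2w_k-w_{k-1}),w_{k+1}\rangle=\kappa .$$
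It follows that
$$A^1(k,1)=\gamma\big(\mu\omega_1^2\cos^2\beta+\kappa\omega_1\omega_2\big)-\tfrac{1+\varepsilon}2\omega_1^2\ \ge\ \omega_1^2\Big(\gamma\Lambda\cos^2\beta-\tfrac{1+\varepsilon}2\Big).$$
The same bound, with $\omega_2$ in place of $\omega_1$, holds for $A^2(k,1)$. Since $2\gamma\Lambda>1$, both are positive for small $\beta$ and $\varepsilon$. This is (3.7) for $j=1$. For $j\notin\{0,1\}$ we have $j(j-1)\ge|j|$, so (3.7) holds for large $c$.

Apply Lemma 3.5 with $\sigma=\kappa$. The data (3.8) are those of Problem 1.1 with $\mathcal X=\mathcal Y^*=Z$, $f=g^*=\lambda|\tau+1|$, and
$$h=\mu\sum_mH_0(X[m])-\langle b^1,X\rangle,\qquad \ell=\nu\sum_mH_0(X[m])-\langle b^2,X\rangle,$$
$$K(X,z,\tau)=\big((K_0X[m])_m,\ \mathrm i\kappa z,\ 0\big).$$
Indeed, $K^*=-K$, $\|K\|=\kappa$, and the gradients of $h$ and $\ell$ are $\mu$- and $\nu$-Lipschitz. This gives the cycle.

Finally, suppose that $\mu>0$; the case $\nu>0$ is symmetric. The averages converge to the mean $\bar x$ of the cycle. In each copy $m$, the $(\xi,\eta)$-part of $\bar x^1$ lies in $C$. So the derivative of $G(\cdot,u^2)$ at $\bar x^1$ in the $\eta$-coordinate of that copy is minus the $\eta$-coordinate of $b^1[m]$.

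This derivative is nonzero. Indeed, all nonzero vectors of $C^\circ$ have $\eta<0$, and the $(\xi,\eta)$-part of $Y_k^1[m]$ lies outside $C$ whenever $v_{k-1}[m]>0$. Hence
$$G(\bar x^1,u^2)>G(u^1,u^2)\ge G(u^1,\bar x^2).$$
As $G$ is continuous, $\Delta_u(\hat x_n)\to\Delta_u(\bar x)>0$. ∎

**Remark 3.7.** We compare Theorem 3.6 with [4].

1. The rate $O(1/n)$ for $\Delta_u$ is obtained in [4, Theorem 3.6]. Even after its variance terms are deleted, the condition there is $\gamma\le1/(4\max\{\mu,\nu\}+2\kappa)$. Since $\Lambda\le\max\{\mu,\nu\}+\kappa$, Theorem 3.6 enlarges this range by a factor of up to two. It also adds convergence of the iterates and shows that the threshold cannot be raised. The telescoping term $s_k$ in Lemma 3.3 is taken from [4].
2. By Remark 3.2, the counterexamples also apply to the variance-reduced algorithm, for every number of summands and every epoch length. Our positive results concern exact gradients. We do not determine the threshold when the variance is nonzero.

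We next drop the structure $F=\nabla H+S$ and allow every extrapolation parameter $\theta>0$.

**Theorem 3.8.** Consider Algorithm 3.1 for Problem 1.2, and put
$$\gamma^\star(\theta)=\begin{cases}0,&0<\theta<1,\\[1mm] \dfrac{2\theta-1}{2\theta(2\theta+1)L},&\theta\ge1.\end{cases}$$
In particular, $\gamma^\star(1)=1/(6L)$.

1. If $\gamma\le\gamma^\star(\theta)$, then (3.6) holds and $\operatorname{dist}(\hat x_n,\mathcal S)\to0$.
2. If $\gamma<\gamma^\star(\theta)$, then $(x_k)$ converges to a solution.
3. If $\gamma>\gamma^\star(\theta)$, there are an instance on a Euclidean space, a $C^\infty$ kernel and a starting point for which $(x_k)_{k\ge1}$ is periodic and nonconstant, and $(\hat x_n)$ converges to a point outside $\mathcal S$.

*Proof.* Parts 1 and 2 follow from Corollary 3.4. For part 3, take $q=1$ and the Euclidean plane $E_0=\mathbb R^2$, with $Q_k=|\cdot|^2$. Choose $\varepsilon\in(0,1]$ such that
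$$t:=\frac{\gamma L}{1+2\varepsilon}>\gamma^\star(\theta)L,$$
and define
$$F_0(\xi,\eta)=\frac L{1+2\varepsilon}\big(\xi,\ \varepsilon^2\eta-2\varepsilon|\xi|\big).$$
This map is $L$-Lipschitz, positively homogeneous and onto. It is monotone because
$$(\xi-\xi')^2+\varepsilon^2(\eta-\eta')^2-2\varepsilon(|\xi|-|\xi'|)(\eta-\eta')\ge\big(|\xi-\xi'|-\varepsilon|\eta-\eta'|\big)^2 .$$

Let $\chi=2\theta+1$ and $e_k=\big(\frac12(-1)^k,\frac{\chi}{2\varepsilon}\big)$. Then
$$e_k+\theta(e_k-e_{k-1})=\tfrac\chi2\big((-1)^k,1/\varepsilon\big),\qquad p_k-p_{k+1}=\tfrac{t\chi}2\big((-1)^k,-\varepsilon\big).$$
Write $o_j=1$ for odd $j$ and $o_j=0$ for even $j$. We obtain
$$A(k,j)=\Big(\frac{t\chi}4-\frac12\Big)o_j+\frac{t\chi^2}4\,j .$$

If $0<\theta<1$, then (3.7) holds for large $c$, as in the proof of Theorem 3.6.

If $\theta\ge1$, take $c=t\chi^2/(2(2\theta-1))$. The terms linear in $j$ cancel, and the left side of (3.7) becomes
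$$\frac c2j^2+\Big(\frac{t\chi}4-\frac12\Big)o_j .$$
This is positive for even $j\ne0$. For odd $j$ it is at least
$$\frac c2+\frac{t\chi}4-\frac12=\frac{t\,\theta(2\theta+1)}{2\theta-1}-\frac12>0 .$$

Lemma 3.5 with $\sigma=L$ now gives the cycle. The space $Z$ is Euclidean. The operator $F$ in (3.8) is a direct sum of monotone $L$-Lipschitz operators, so it is monotone and $L$-Lipschitz.

The $X$-part of $\hat x_n$ converges to the common mean $\bar X$ of $(X_k)$ and $(Y_k)$. Fix a copy $m$. The first coordinate of $Y_k[m]$ is
$$\xi_k=\tfrac12(-1)^k\big((1+\theta)v_k[m]+\theta v_{k-1}[m]\big),$$
which takes both signs. Hence the second coordinate of $(F_M(\bar X)-b)[m]$ equals
$$\frac{2\varepsilon L}{(1+2\varepsilon)N}\Big(\sum_{k=1}^N|\xi_k|-\Big|\sum_{k=1}^N\xi_k\Big|\Big)>0 .$$
Since $r$ does not depend on $X$, the limit of the averages is not a solution. ∎

**Remark 3.9.**

1. The reflection $\theta=1$ is the smallest positive extrapolation parameter that works for all kernels. It does not allow the largest step: $\gamma^\star$ attains its maximum $(3-2\sqrt2)/L$ at $\theta=(1+\sqrt2)/2$.
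2. In the counterexamples, $r$ serves only to enter the cycle from $x_{-1}=x_0$. If two different starting points are allowed, one can omit $\tau$ and Step 4 of Lemma 3.5. Both thresholds are then sharp already for $r=0$.
3. The thresholds are uniform over dimensions and kernels, and a particular kernel may allow larger steps. At the threshold itself we have proved that the averages approach the solution set. Convergence of the iterates at that single value is left open.

**Remark 3.10.** The closest earlier results and techniques are the following.

1. For $\theta=1$ and $\phi=\frac12|\cdot|^2$, every $\gamma<(\sqrt2-1)/L$ is admissible [1, 8]; see [2] for a recent discussion. For affine $F$, the method coincides with the one that reflects operator values, which allows steps up to $1/(2L)$ with Bregman distances [7, 13]. The drop to $1/(6L)$ therefore needs both a nonlinear operator and a non-quadratic kernel. It does not need a non-Euclidean norm.
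2. Shehu [12] shows that the Euclidean method for monotone inclusions can fail for $\gamma\ge1/(2L)$, using a pair of skew linear operators. By the previous item, examples with an affine $F$ or the Euclidean kernel cannot detect the threshold $1/(6L)$.
3. The summation by parts in Lemma 3.3(B) comes from the Euclidean proofs; see [1, 8] and [5, (3.8)]. Those proofs continue with the polarization identity. We use the triangle inequality instead, and Theorem 3.8 shows that this loses nothing over the class of all kernels. Function values in the Lyapunov function of an extrapolated method appear in [9].
4. Worst-case kernels were constructed by convex interpolation in [3], and cycles were used to disprove convergence of first-order methods in [6]. Lemma 2.2 follows these ideas. The new ingredient is the lifting in Lemma 3.5.
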